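# Self-Play Without a Bias Floor: Minimax Rates for Risk-Sensitive Preference Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive preference games score a response by a risk measure of its win rate against a random opponent. The known guarantee for stochastic self-play in these games has a bias floor, approaches that floor at rate nearly $T^{-1/3}$, and deteriorates with the number of responses. We determine the minimax rate under a weaker monotonicity condition. With $T$ opponent queries and KL regularization $\beta$, the optimal KL error for large $T$ is $\Theta(r(T)/\beta^2)$, with universal constants and for any number of responses. The function $r$ is explicit for entropic risk and for every continuous law-invariant coherent risk. It equals $1/(\alpha T)$ for CVaR at level $\alpha$, and $4\sinh^2(\tau/4)/(\tau^2T)$ for entropic risk with parameter $\tau$. The strength of monotonicity affects only the burn-in. Throughout the previously studied regime, self-play with one sample per iteration attains this rate in its last iterate.

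## 1 Introduction

A language model can win most of its comparisons and still lose badly on the few that matter. Nash learning from human feedback (NLHF; Munos et al., 2024) ranks responses by mean win rate, which can hide such losses. Horwitz, Gonzales, Mazumdar and Ratliff (2026), henceforth HGMR, replace the mean by a risk measure. The result is a *risk-sensitive preference game* (RSPG), whose equilibrium responds to the lower tail.

Their central guarantee concerns self-play when a risk-distortion eigenvalue satisfies $\bar\lambda<\beta/2$. With batches of $m$ opponents, two-timescale extragradient has squared error $O(T^{-1/3+\epsilon})$ after $T$ iterations, plus a bias floor that is $O(m^{-2})$ for smooth risks (their Theorems 2 and 3 and Appendix I). The constants grow with the number of responses. They expect the fast rates to break down once $\bar\lambda>\beta/2$.

We ask *which of these costs belong to the game and which to the algorithm*. For large budgets, only the cost of estimating the risk of each response remains.

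### 1.1 Contributions

We work under a *KL margin* $\mu$, a monotonicity condition imposed only relative to the equilibrium.

- **The tractable regime is larger.** The condition of HGMR gives $\mu\ge3\beta/4$, and the margin stays positive for all $\bar\lambda<2\beta$. For CVaR and entropic risk, every preference matrix of every size has a positive margin above an explicit value of $\beta$ (Theorem 1).
- **One sample per iteration leaves no floor.** Self-play attains last-iterate error $O(r(T)/\mu^2)$, with no dependence on the number of responses or on the reference policy (Theorem 3).
- **The minimax rate does not depend on the margin.** A control-variate stage improves the error to $O(r(T)/\beta^2)$, and no adaptive algorithm does better (Theorem 2, the main result).

| | HGMR | This paper |
|---|---|---|
| Condition | $\bar\lambda<\beta/2$ | KL margin, implied by $\bar\lambda<2\beta$ |
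| Error | $T^{-1/3+\epsilon}$ plus a floor | $r(T)$, with a matching lower bound |
| Number of responses | enters polynomially | does not enter |
| CVaR variance factor | $\alpha^{-2}$ | $\alpha^{-1}$ |
| Entropic variance factor, $\tau\ge1$ | $e^{2\tau}/\tau^2$ | $e^{\tau/2}/\tau^2$ |

### 1.2 Related Work

**Regularized and risk-sensitive games.** Risk-neutral preference games admit linearly convergent self-play (Zhou et al., 2025) and fast offline rates (Zhang et al., 2026). Mazumdar et al. (2025) and Zhang and Mazumdar (2026) study risk-averse quantal response equilibria in general games. Our policy update is magnetic mirror descent (Sokota et al., 2023), and our margin is a KL form of variational stability (Mertikopoulos and Zhou, 2019). The constant in Theorem 1(i) is the entropy-curvature constant used by Wang (2026) for affine logit systems.

**Biased stochastic approximation.** Verbree and Cherukuri (2022) solve CVaR-based variational inequalities using batch estimates, and Levy et al. (2020) use multilevel estimators for risk minimization. Doan (2024) and Chandak (2025) obtain $O(1/T)$ rates for Lipschitz two-timescale schemes under Euclidean strong monotonicity or contraction. The exponent $1/T$ is therefore familiar. What is new here is uniformity over response sets, the exact order in the risk measure and in $\beta$, and the coverage of non-Lipschitz risks.

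**Estimation tools.** Our opponent tracker is the importance-weighted recursion of Barakat et al. (2023), which builds on STORM (Cutkosky and Orabona, 2019). The control-variate stage follows the idea of Halton (1962) and Johnson and Zhang (2013). Plug-in rates for a single risk value are studied by Bartl and Tangpi (2020), and the Bernoulli profile $\phi$ below appears in Krätschmer et al. (2014). Hellinger moduli go back to Donoho and Liu (1991). The lower bound uses Assouad's method (Tsybakov, 2009).

## 2 Preliminaries on Risk-Sensitive Preference Games

Fix one prompt, a finite response set $\mathcal Y$, a reference policy $\pi_{\rm ref}$ with full support, and $\beta>0$. The preference matrix $P\in[0,1]^{\mathcal Y\times\mathcal Y}$ satisfies $P+P^\top=\mathbf 1\mathbf 1^\top$.

### 2.1 Risk measures and their rates

We write a risk measure as a certainty equivalent $\rho(F)\in[0,1]$, where $F$ is the distribution function of a payoff in $[0,1]$. Larger values are better.

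**Coherent risk.** By Kusuoka's theorem (Kusuoka, 2001; Jouini et al., 2006), every law-invariant coherent risk measure on $L^\infty$ of a standard atomless space has the form
$$\rho(F)=1-\sup_{g\in\mathcal G}\int_0^1g(F(x))\,dx .$$
Here $\mathcal G$ is a set of concave nondecreasing functions with $g(0)=0$ and $g(1)=1$. Let $w$ be Lebesgue measure on $[0,1]$, and put
$$\phi(u)=\sup_{g\in\mathcal G}g(u),\qquad r(n)=\sup_{1/n\le u\le1}\frac{\phi(u)^2}{un}.$$
Lower-tail CVaR has $\phi(u)=\min(u/\alpha,1)$, so $r(n)=1/(\alpha n)$ for $n\ge1/\alpha$. The distortion $g(u)=u^\gamma$, $0<\gamma\le1$, has $r(n)=n^{-\min(1,2\gamma)}$.

**Entropic risk.** For $\tau>0$, let $w(dx)=\tau e^{-\tau x}dx/(1-e^{-\tau})$ on $[0,1]$. Then $-\tau^{-1}\log\mathbb Ee^{-\tau X}$ equals
$$\rho(F)=-\frac1\tau\log\Big(e^{-\tau}+(1-e^{-\tau})\int F\,dw\Big).$$
In this case put
$$\phi(u)=\frac{e^\tau-1}{\tau}\,u,\qquad \sigma_\tau=\frac{2\sinh(\tau/4)}{\tau},\qquad r(n)=\frac{\sigma_\tau^2}{n}.$$

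Throughout, $\rho$ is coherent or entropic. In both cases $\phi$ is nondecreasing, $\phi(u)/u$ is nonincreasing, and $nr(n)$ is nondecreasing and at least $1/4$.

**Definition 1.** The risk is *continuous* if $\phi(0+)=0$. It is *$\Lambda$-Lipschitz* if $\phi(u)\le\Lambda u$ for all $u$.

CVaR, entropic risk and all coherent risks with bounded dual densities are Lipschitz. Both formulas for $\rho$ make sense for every measurable $F:[0,1]\to[0,1]$, and we use them on this larger domain. Let $d^2(F,G)=\int(\sqrt F-\sqrt G)^2dw$.

**Lemma 1 (Regularity).**

(a) $\displaystyle|\rho(F)-\rho(G)|\le\int\frac{\phi(F\vee G)}{F\vee G}\,|F-G|\,dw$, with $0/0=0$.

(b) If $\rho$ is continuous, then $r(n)\to0$. Moreover, $|\rho(F)-\rho(G)|^2\le\Omega(d^2(F,G))$ for a concave nondecreasing $\Omega$ with $\Omega(0+)=0$ and $\Omega(1/n)\le C_\rho r(n)$. For $\Lambda$-Lipschitz risk one may take $\Omega(h)=4\Lambda^2h$.

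(c) Let $\delta_\rho=1$ for coherent risk and $\delta_\rho=1/\tau$ for entropic risk. For every policy $\pi$ there are weights $\omega_y\ge0$ with $\sum_y\pi_y\omega_y\le44$ such that, for all $n$,
$$|\rho(F)-\rho(G)|^2\le\omega_y\,r(n)\big(1+n\,d^2(F,G)\big)$$
whenever $\rho(F),\rho(G)\le R(\pi)_y+\delta_\rho$. Here $R(\pi)_y$ is the risk of $P_{yZ}$ for $Z\sim\pi$.

### 2.2 A KL margin extends the monotone regime

Let $A_{y,x}=\{z:P_{yz}\le x\}$, and let $[\cdot]$ denote clipping to $[0,1]$. For a signed measure $\nu$ on $\mathcal Y$, define
$$F^\nu_y(x)=[\nu(A_{y,x})],\qquad R(\nu)_y=\rho(F^\nu_y).$$
On policies, $R$ is the operator $\mathcal P_{\mathcal R}$ of HGMR. For $v\in[0,1]^{\mathcal Y}$ let $\pi^v\propto\pi_{\rm ref}\,e^{v/\beta}$, and let $\mathcal K$ be the set of these policies.

An *equilibrium* is a policy $\pi^\star=\pi^{v^\star}$ with $v^\star=R(\pi^\star)$. One exists by Lemma 1(a) and Brouwer's theorem. Write $J(\pi,\pi')=\mathrm{KL}(\pi\|\pi')+\mathrm{KL}(\pi'\|\pi)$, and note that
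$$\langle v-v',\pi^v-\pi^{v'}\rangle=\beta J(\pi^v,\pi^{v'}).\tag{1}$$

**Definition 2 (KL margin).** The game has *margin* $\mu\in(0,\beta]$ if some equilibrium $\pi^\star$ satisfies
$$\langle R(\pi)-R(\pi^\star),\pi-\pi^\star\rangle\le(\beta-\mu)J(\pi,\pi^\star)\quad\text{for all }\pi\in\mathcal K.$$

By (1), the equilibrium is then unique. Let $\bar\lambda$ be the least constant with $\langle R(\pi)-R(\pi'),\pi-\pi'\rangle\le\bar\lambda\|\pi-\pi'\|_2^2$ for all policies of full support. For differentiable $R$, this is the eigenvalue of HGMR.

**Theorem 1 (Sufficient conditions).** The game has margin $\beta-\lambda$ whenever this number is positive, for each of the following choices.

(i) Any risk: $\lambda=\max(\bar\lambda,0)/2$.

(ii) CVaR: $\lambda=\sqrt{(1-\alpha)/\alpha}$.

(iii) Entropic risk: $\lambda=\min\{\sigma_\tau,\ (e^\tau-1-\tau)/(2\tau)\}$.

Lemma 1 and Theorem 1 are proved in Appendix A.

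**Example 1 (Paraphrases).** Take rock–paper–scissors with $k$ identical copies of each response, and CVaR with $\alpha=1/2$. Near the uniform policy, $R(\pi)_y$ is $1/2$ minus the mass of the class that beats $y$. Shift the class masses by $\xi\in\mathbb R^3$ with $\xi\perp\mathbf 1$, spread evenly over the copies. The inner product defining $\bar\lambda$ is $\|\xi\|_2^2/2$, and the squared distance is $\|\xi\|_2^2/k$. Hence $\bar\lambda\ge k/2$.

The eigenvalue condition therefore needs $\beta>k$, while Theorem 1 needs only $\beta>1$. The example also shows that the size-free CVaR bound on $\bar\lambda$ in Appendix F of HGMR cannot hold as stated.

## 3 Learning the Equilibrium

**The oracle.** As in HGMR, querying an opponent $z$ reveals the column $(P_{yz})_y$. A learner knows $\mathcal Y,\pi_{\rm ref},\rho,\beta,\mu$, makes at most $T$ adaptive and possibly randomized queries, and outputs a policy $\hat\pi$. Define
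$$\mathfrak M_T(\rho,\beta,\mu)=\inf_{\text{learners}}\ \sup_{\text{games}}\ \mathbb E\,\mathrm{KL}(\pi^\star\|\hat\pi).$$
The supremum ranges over all finite $\mathcal Y$, all $\pi_{\rm ref}$ and all $P$ with margin $\mu$.

**Theorem 2 (Minimax rate).** There are universal constants $c,C>0$ with the following property. Let $\rho$ be entropic, or coherent and continuous, and let $0<\mu<\beta$. For all $T\ge T_\star(\rho,\beta,\mu)$,
$$c\,\frac{r(T)}{\beta^2}\ \le\ \mathfrak M_T(\rho,\beta,\mu)\ \le\ C\,\frac{r(T)}{\beta^2}.$$
If $\rho$ is coherent and not continuous, then $\mathfrak M_T$ does not tend to zero.

This follows from Theorems 4 and 5 below. For the last assertion, use $r(T)\ge\phi(0+)^2$.

For a fixed game, KL error on $\mathcal K$ is comparable to squared logit distance modulo constants. The upper bounds therefore also give rate $r(T)$ in the metric of HGMR, with game-dependent constants. We do not use the Euclidean strong monotonicity in the logits on which their stochastic proofs rely.

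### 3.1 Self-play with one sample per iteration

No function of a fixed number of i.i.d. payoffs is unbiased for CVaR with $\alpha<1$. On Bernoulli payoffs with mass $u$ at zero, its mean is a polynomial in $u$, whereas CVaR is $(1-u/\alpha)_+$. The zero floor that HGMR state for CVaR uses the population quantile. We avoid this difficulty by tracking the opponent distribution itself.

**Algorithm 1 (Tracked self-play).** Set $t_0=(2\beta+4)/\mu$, $\eta_t=2/(\mu(t+t_0))$ and $S_t=t(t+1)/2$. Start from $v_1=\frac12\mathbf 1$ and $\pi_0=\pi_1=\pi_{\rm ref}$. For $t=1,2,\dots$:

1. Draw $Y_t\sim\pi_t$ and query it.
2. Set $W_t(z)=1+\frac{t-1}{2}\big(1-\pi_{t-1}(z)/\pi_t(z)\big)$ and $\nu_t=S_t^{-1}\sum_{s\le t}s\,W_s(Y_s)\,\delta_{Y_s}$.
3. Set $v_{t+1}=v_t+\beta\eta_t\big(R(\nu_t)-v_t\big)$ and $\pi_{t+1}=\pi^{v_{t+1}}$.

The weights satisfy $tW_t\pi_t=S_t\pi_t-S_{t-1}\pi_{t-1}$. Hence $S_t(\nu_t-\pi_t)$ is a martingale, and old samples are reused without lag.

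**Theorem 3 (Last-iterate convergence).** Let $\rho$ be continuous and let the game have margin $\mu$. Below, $C$ is universal.

(i) For $T\ge T_0(\rho,\beta,\mu)$,
$$\mathbb E\,\mathrm{KL}(\pi^\star\|\pi_{T+1})\le C\,r(T)/\mu^2.$$

(ii) If $\rho$ is $\Lambda$-Lipschitz, then $T_0$ is polynomial in $\Lambda,\beta,1/\mu$. Moreover, for every $T\ge1$,
$$\mathbb E\,\mathrm{KL}(\pi^\star\|\pi_{T+1})\le\frac{C\Lambda^2(1+1/\mu)^2\log t_0}{\mu^2T}.$$

The proof is in Appendix B. When $\bar\lambda\le\beta/2$ we may take $\mu=3\beta/4$. Part (i) then gives $O(r(T)/\beta^2)$, even on the boundary where the modulus of HGMR vanishes.

### 3.2 Control variates remove the margin

The constant-sum identity turns a queried column into a row. For any known signed measure $\nu$, the learner can therefore compute $R(\nu)_z$ exactly at each queried $z$. This lets us run a second iteration whose iterates are evaluated only at queried responses.

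**Algorithm 2 (Refined self-play).** Given an integer $K$ and a step $\eta$, let $n=\lfloor T/3\rfloor$ and $m=\lfloor n/K\rfloor$.

1. Run Algorithm 1 for $n$ rounds. Call its output $\bar v$, and set $\bar\pi=\pi^{\bar v}$ and $\tilde v_1=\bar v$.
2. For $j=1,\dots,K$, query fresh $Z_1,\dots,Z_m\sim\bar\pi$. With $f=e^{(\tilde v_j-\bar v)/\beta}$, set
$$c_j=\sum_{i=1}^m\Big(\frac{f(Z_i)}{\sum_lf(Z_l)}-\frac1m\Big)\delta_{Z_i},\qquad \tilde v_{j+1}=\tilde v_j+\beta\eta\big(R(\bar\pi+c_j)-\tilde v_j\big).$$
3. Query $n$ fresh draws from $\bar\pi$, with empirical distribution $\hat\nu$. Output $\pi^{\hat v}$, where $\hat v=R(\hat\nu+c_K)$.

The value $\tilde v_j(z)$ is determined by $\bar v$, $c_1,\dots,c_{j-1}$ and row $z$. The measure $\hat\nu+c_K$ is supported on queried responses, so every coordinate of $\hat v$ is computable. The algorithm uses at most $T$ queries.

**Theorem 4 (Margin-free upper bound).** Let $\rho$ be continuous. There are $K,\eta,T_\star$, depending only on $(\rho,\beta,\mu)$, such that for every game with margin $\mu$ and every $T\ge T_\star$,
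$$\mathbb E\,\mathrm{KL}(\pi^\star\|\pi^{\hat v})\le C\,r(T)/\beta^2,$$
where $C$ is universal.

The proof is in Appendix C.

### 3.3 No learner is faster

**Theorem 5 (Lower bound).** Let $\rho$ be coherent or entropic, and let $0<\mu<\beta$. If $T\ge\phi(1)^2\max\{4,(\beta-\mu)^{-2}\}$, then
$$\mathfrak M_T(\rho,\beta,\mu)\ge\frac1{32}\tanh^2\!\Big(\frac{\sqrt{r(T)}}{92\,\beta}\Big).$$

The proof, in Appendix D, hides one bit in the lower tail of each row of a large random preference matrix. The random part of the matrix has small operator norm, which preserves the margin.

## 4 Conclusion

Under a KL margin, the equilibrium of an RSPG can be learned without a bias floor, at an optimal rate set by the risk measure and the regularization alone.

Some questions remain. We bound the burn-in polynomially only for Algorithm 1 with Lipschitz risk; the constants behind $T_\star$ involve $e^{1/\beta}$. The lower bound is for the margin class, and we do not claim it for the smaller class $\bar\lambda\le\beta/2$. All results are tabular and use the column oracle. Noisy single comparisons, function approximation and games without a margin are left open.

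## Appendix A: Regularity and Monotonicity

We first record what the constant-sum identity gives for entropic risk. It is a weighted form of a familiar inequality for reciprocal comparison matrices.

Let $Z_y=\sum_z\pi_ze^{-\tau P_{yz}}$ and $M=\sum_y\pi_y/Z_y$. Applying AM–GM to the terms $(y,z)$ and $(z,y)$ gives
$$M=\sum_{y,z}\pi_y\pi_z\,e^{-\tau P_{yz}}/Z_y^2\ge e^{-\tau/2}M^2 .$$
Hence, for every policy $\pi$,
$$\sum_y\pi_y\,e^{\tau R(\pi)_y}\le e^{\tau/2}.\tag{2}$$

### A.1 Proof of Lemma 1

**(a)** For $g\in\mathcal G$ and $a<b$, concavity gives $0\le g(b)-g(a)\le g(b)(b-a)/b$. For entropic risk, the derivative of $\rho$ with respect to $\int F\,dw$ is at most $(e^\tau-1)/\tau$ in absolute value.

**(b)** For Lipschitz risk, (a) gives $|\rho(F)-\rho(G)|\le2\Lambda d(F,G)$, and $r(n)$ is of order $1/n$.

Now let $\rho$ be coherent. Where $F\vee G\ge1/n$, the integrand in (a) is at most $2\sqrt{nr(n)}\,|\sqrt F-\sqrt G|$. Elsewhere it is at most $\phi(1/n)\le\sqrt{r(n)}$. By Jensen's inequality,
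$$|\rho(F)-\rho(G)|^2\le r(n)\big(1+4n\,d^2(F,G)\big).\tag{3}$$
Take $\Omega(h)=\inf_nr(n)(1+4nh)$. Splitting the supremum in $r(n)$ at $u=n^{-1/2}$ gives $r(n)\le\phi(n^{-1/2})^2+n^{-1/2}\to0$. Thus $\Omega(0+)=0$.

**(c)** For coherent risk, use (3) with $\omega_y=4$. For entropic risk, $\rho$ is a monotone function of $s=\|\sqrt F\|_{L^2(w)}$, and $e^{-\tau\rho}=e^{-\tau}+(1-e^{-\tau})s^2\ge s^2$. Therefore
$$\Big|\frac{d\rho}{ds}\Big|^2\le\frac{4(1-e^{-\tau})^2}{\tau^2}\,e^{\tau\rho}\le16\sigma_\tau^2\,e^{\tau(\rho-1/2)}.$$
The values of $s$ at $F$ and $G$ differ by at most $d(F,G)$. Take $\omega_y=16e^{1+\tau(R(\pi)_y-1/2)}$ and apply (2). ∎

### A.2 Proof of Theorem 1

Let $\xi=\pi-\pi^\star$. Since $\xi\perp\mathbf 1$, Pinsker's inequality gives $2\|\xi\|_2^2\le\|\xi\|_1^2\le J(\pi,\pi^\star)$. This proves (i).

**Step 1: reduction to row variances.** Let $\pi_s=\pi^\star+s\xi$. For both remaining risks and all but finitely many $s$, we have $\frac d{ds}R(\pi_s)_y=\sum_zk_y(z)\xi_z$, with $k_y$ given below. Since $\xi^\top P\xi=0$ and $\xi\perp\mathbf 1$, we may subtract any multiple $cP$ from $k$ and center each row. Cauchy–Schwarz then gives
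$$\sum_{y,z}\xi_yk_y(z)\xi_z\le\Big(\sum_y\pi_s(y)\operatorname{Var}_{\pi_s}(k_y-cP_{y\cdot})\Big)^{1/2}\sum_y\frac{\xi_y^2}{\pi_s(y)}.$$
The last sum integrates over $s\in[0,1]$ to $J(\pi,\pi^\star)$. It remains to bound the first factor by $\lambda$.

**Step 2: CVaR.** With $F=F_y^{\pi_s}$,
$$k_y(z)=-\frac1\alpha\int_0^1\mathbf 1\{F(x)<\alpha\}\,\mathbf 1\{P_{yz}\le x\}\,dx .$$
If $\alpha\le1/2$, take $c=0$. By Minkowski's inequality, the standard deviation is at most $\alpha^{-1}\sup_{u<\alpha}\sqrt{u(1-u)}=\lambda$.

If $\alpha>1/2$, take $c=1/\alpha$. Up to sign and an additive constant, this replaces $\{F<\alpha\}$ by $\{F\ge\alpha\}$. The bound becomes $\alpha^{-1}\sup_{u\ge\alpha}\sqrt{u(1-u)}=\lambda$.

**Step 3: entropic risk.** Here $k_y(z)=-\tau^{-1}a_ye^{-\tau P_{yz}}$, where $a_y=e^{\tau R(\pi_s)_y}$. A variable in $[e^{-\tau},1]$ with mean $Z$ has variance at most $(1-Z)(Z-e^{-\tau})$. Hence
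$$\operatorname{Var}_{\pi_s}k_y\le\tau^{-2}(a_y-1)(1-e^{-\tau}a_y).$$
The right side is concave in $a_y$, increases up to $(1+e^\tau)/2\ge e^{\tau/2}$, and equals $\sigma_\tau^2$ at $e^{\tau/2}$. By Jensen's inequality and (2), its average is at most $\sigma_\tau^2$.

Alternatively, take $c=1$. Up to a constant, $k_y(z)-P_{yz}=-(e^{-\tau x}-1+\tau x)/\tau$, where $x=P_{yz}-R(\pi_s)_y\in[-1,1]$. Its range has length at most $(e^\tau-1-\tau)/\tau$, and its standard deviation is at most half of that. ∎

## Appendix B: Analysis of Tracked Self-Play

Write $\Gamma_\pi(x)=\log\mathbb E_\pi e^x-\mathbb E_\pi x$. Then $0\le\Gamma_\pi(x)\le\mathbb E_\pi(e^x-1-x)$, and $\mathrm{KL}(\pi^\star\|\pi^v)=\Gamma_{\pi^\star}((v-v^\star)/\beta)$.

**Lemma 2 (Descent).** Let $v,\hat R\in[0,1]^{\mathcal Y}$ and $0<\beta\eta\le1$. Put $b=\hat R-v$, $\varepsilon=\hat R-R(\pi^v)$ and $v^+=v+\beta\eta b$. Then
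$$\mathrm{KL}(\pi^\star\|\pi^{v^+})\le(1-\eta\mu)\,\mathrm{KL}(\pi^\star\|\pi^v)+\eta\mu\,\Gamma_{\pi^\star}(\varepsilon/\mu)+\Gamma_{\pi^v}(\eta b).$$

*Proof.* Let $\pi=\pi^v$. Since $\pi^{v^+}\propto\pi e^{\eta b}$, the KL divergence changes by exactly $\eta\langle b,\pi-\pi^\star\rangle+\Gamma_\pi(\eta b)$. By (1) and the margin,
$$\langle b,\pi-\pi^\star\rangle\le\langle\varepsilon,\pi-\pi^\star\rangle-\mu J(\pi,\pi^\star).$$
The Donsker–Varadhan inequality gives $\langle\varepsilon,\pi-\pi^\star\rangle\le\mu\,\mathrm{KL}(\pi\|\pi^\star)+\mu\,\Gamma_{\pi^\star}(\varepsilon/\mu)$. Combining the three statements proves the lemma. ∎

The estimation error is measured under the deterministic law $\pi^\star$. For this reason, no union bound over responses will be needed.

### B.1 Proof of Theorem 3

Let $n_t=t+t_0$, and write
$$D_t=\mathrm{KL}(\pi^\star\|\pi_t),\quad b_t=R(\nu_t)-v_t,\quad \varepsilon_t=R(\nu_t)-R(\pi_t),$$
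$$\Psi_t=\Gamma_{\pi^\star}(\varepsilon_t/\mu),\quad \ell_t=\log(\pi_t/\pi^\star),\quad d_{t,y}^2=d^2(F_y^{\nu_t},F_y^{\pi_t}).$$
Since $\eta_t\le1/(\beta+2)$, every $v_t$ lies in $[0,1]^{\mathcal Y}$. Thus $|b_t|,|\varepsilon_t|\le1$, $\Psi_t\le2/\mu$ and $|\ell_t|\le2/\beta$. Norms $\|\cdot\|_p$ are over the randomness of the algorithm.

**Step 1: unrolling.** Hoeffding's lemma gives $\Gamma_{\pi_t}(\eta_tb_t)\le\eta_t^2/2$. Multiplying Lemma 2 by $n_t(n_t-1)$, we get
$$n_t(n_t-1)D_{t+1}\le n_{t-1}(n_{t-1}-1)D_t+2(n_t-1)\Psi_t+2/\mu^2 .$$
Also $D_1\le\min\{1/\beta,1/(8\beta^2)\}$, so $t_0D_1\le5/\mu^2$. Summing over $t$ gives
$$D_{T+1}\le\frac7{\mu^2T}+\sum_{t\le T}\frac{2n_t}{n_T^2}\,\Psi_t.\tag{4}$$

**Step 2: a first tracking bound.** We have $\pi_t(y)/\pi_{t+1}(y)=\mathbb E_{z\sim\pi_t}e^{\eta_t(b_t(z)-b_t(y))}$, and $|e^x-1|\le2|x|$ for $|x|\le1$. Hence
$$|W_{t+1}(y)-1|\le\frac2\mu\big(|b_t(y)|+\mathbb E_{\pi_t}|b_t|\big).\tag{5}$$
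In particular, $|W_t|\le B:=1+4/\mu$. For a fixed set $A$,
$$(\nu_t-\pi_t)(A)=\frac1{S_t}\sum_{s\le t}s\,\zeta_s,\qquad \zeta_s=W_s(Y_s)\mathbf 1_A(Y_s)-\sum_{z\in A}\pi_s(z)W_s(z).\tag{6}$$
The $\zeta_s$ are martingale differences bounded by $2B$, and $\sum_{s\le t}s^2/S_t^2\le2/t$. Azuma's inequality gives
$$\|(\nu_t-\pi_t)(A)\|_p\le CB\sqrt{p/t}\qquad(p\ge1).\tag{7}$$

**Step 3: the bound for all $T$.** For $\Lambda$-Lipschitz risk, Lemma 1(a) and (7) give $\|\varepsilon_t(y)\|_p\le C\Lambda B\sqrt{p/t}$. So $X=\varepsilon_t(Y)/\mu$, with an independent $Y\sim\pi^\star$, is sub-Gaussian. By Jensen's inequality,
$$\mathbb E\Psi_t\le\log\mathbb Ee^{X-\mathbb EX}\le C\Lambda^2B^2/(\mu^2t).$$
Since $1+\log T\le\log t_0+T/t_0$, we have $\sum_{t\le T}2n_t/(t\,n_T^2)\le(4+2\log t_0)/T$. Substituting in (4) proves the inequality in (ii).

**Step 4: localization.** Consider random variables $X_t(i)$, where $i$ is a deterministic index. Call them *negligible* if, for each $\epsilon\in(0,1]$, there is $N=N(\epsilon,\rho,\beta,\mu)\ge1$ such that
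$$\|X_t(i)\|_p\le\epsilon\quad\text{for all }i,\ p\ge1\text{ and }t\ge Np .$$
Markov's inequality with $p=t/N$, where now $N=N(\epsilon/e)$, gives
$$\mathbb P(|X_t(i)|>\epsilon)\le e^{-t/N}\qquad(t\ge N).\tag{8}$$

Negligibility is preserved by domination, sums, unit time shifts, multiplication by constants depending on $(\rho,\beta,\mu)$, and deterministic averages over $i$. It is also preserved by three further operations.

- *The maps $X\mapsto\sqrt{|X|}$ and $X\mapsto\sqrt{\Omega(|X|)}$.* Concavity gives $\|\sqrt{\Omega(|X|)}\|_p\le2\sqrt{\Omega(\|X\|_p)}$.
- *The norm $\|X_t\|_{L^q(\pi^\star)}$, where $q=1+1/\mu$.* Its $L^p$ norm is at most $\max_y\|X_t(y)\|_{pq}$.
- *Time averages $t^{-1}\sum_{s\le t}X_s$, when $|X_s|\le M$.* The terms $s\le\epsilon t/M$ contribute at most $\epsilon$. Each other term has norm at most $\epsilon$ once $t\ge MNp/\epsilon$.

We also need an elementary bound. If $|x|\le q$, then $e^{|x|/q}\le1+2|x|/q$, and so
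$$|\log\mathbb E_{\pi^\star}e^x|\le q\log\|e^{|x|/q}\|_{L^q(\pi^\star)}\le2\|x\|_{L^q(\pi^\star)}.\tag{9}$$

The following are now negligible, in order.

1. $\varepsilon_t(y)$, by (7), Lemma 1(b) and $d^2(F,G)\le\int|F-G|\,dw$.
2. $\Psi_t$, by (9), and then $D_t$, by (4).
3. $\mathrm{TV}(\pi_t,\pi^\star)$, by Pinsker's inequality. Hence also $R(\pi_t)_y-v^\star_y$ and $R(\nu_t)_y-v_y^\star$.
4. $v_t(y)-v^\star_y$. Indeed, $1/n_t\le\beta\eta_t\le t_0/n_t$ gives $n_t|v_{t+1}-v^\star|\le t_0+t_0\sum_{s\le t}|R(\nu_s)-v^\star|$ coordinatewise.
5. $b_t(y)$, by items 3 and 4, and $\ell_t(y)$, by item 4 and (9).
6. $W_t(y)-1$, by (5) and $\mathbb E_{\pi_t}|b_t|\le\mathbb E_{\pi^\star}|b_t|+\mathrm{TV}(\pi_t,\pi^\star)$.

Below, "large" means above a threshold depending only on $(\rho,\beta,\mu)$.

**Step 5: the sharp tracking bound.** We have $e^{\ell_s}W_s^2\le e^{2/\beta}B^2$. By (8), there is therefore an integer $N_1$ such that $\mathbb E[e^{\ell_s(z)}W_s(z)^2]\le2$ for all $z$ and all $s>N_1$.

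Fix a nonempty set $A$ and let $u=\pi^\star(A)$. For $s>N_1$,
$$\mathbb E\zeta_s^2\le\sum_{z\in A}\pi^\star(z)\,\mathbb E[e^{\ell_s(z)}W_s(z)^2]\le2u .$$
Split (6) as $U+V$, where $U$ collects the terms $s\le N_1$. Then $\mathbb EV^2\le4u/t$, and $|U|\le2BS_{N_1}/S_t\le1/t$ for large $t$.

By Jensen's inequality, $\pi_t(A)\ge u\exp(-\mathbb E_{\pi^\star(\cdot|A)}|\ell_t|)$. The exponent is negligible, so $\mathbb P(\pi_t(A)<u/2)\le1/t$ for large $t$. Outside this event,
$$\big(\sqrt{[\nu_t(A)]}-\sqrt{\pi_t(A)}\big)^2\le2|U|+4V^2/u .$$
The left side is always at most $1$. Taking $A=A_{y,x}$ and integrating over $x$, we get
$$\mathbb E\,d_{t,y}^2\le19/t\quad\text{for all }y\text{ and large }t.\tag{10}$$

**Step 6: combining the bounds.** Apply Lemma 1(c) at $\pi^\star$ with $n=t$. By (8), its proviso fails with probability at most $1/t$ for large $t$. So (10) gives $\mathbb E\varepsilon_t(y)^2\le20\,\omega_yr(t)+1/t$.

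Now $e^x-1-x$ is at most $x^2$ for $|x|\le1$, and at most $e^{|x|}$ always. Using (8) once more,
$$\mathbb E\Psi_t\le\mu^{-2}\sum_y\pi^\star_y\,\mathbb E\varepsilon_t(y)^2+e^{1/\mu}\max_y\mathbb P(|\varepsilon_t(y)|>\mu)\le C\,r(t)/\mu^2$$
for all $t>T_1$, where $C$ is universal and $T_1\ge t_0$.

In (4), the terms $t>T_1$ have weight at most $4t/T^2$. Since $tr(t)\le Tr(T)$, they contribute at most $4Cr(T)/\mu^2$. The earlier terms contribute at most $8T_1^2/(\mu T^2)$. This proves (i) with $T_0=T_1+8\mu T_1^2$.

For $\Lambda$-Lipschitz risk, $\Omega(h)=4\Lambda^2h$ and $1/\delta_\rho\le2\Lambda$. Each operation in Step 4 then keeps $N$ polynomial in $1/\epsilon,\Lambda,\beta,1/\mu$. Steps 5 and 6 only require $e^{-t/N}$ to overcome polynomial factors and factors $e^{O(1/\mu)}$. Hence $T_0$ is polynomial. ∎

## Appendix C: Analysis of Refined Self-Play

We prove Theorem 4. In this appendix, $C$ depends only on $(\rho,\beta,\mu)$, and in particular not on $K$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ with $K$ and $\eta$ fixed. They are uniform over games, responses and sets. Any two policies in $\mathcal K$ have density ratio at most $C$.

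For a random $v\in[0,1]^{\mathcal Y}$, put
$$\mathsf s=\max_y\mathbb E(v_y-v_y^\star)^2,\qquad \mathsf d=\mathbb E\,\mathrm{KL}(\pi^\star\|\pi^v),\qquad \mathsf a=\max_y\mathbb E\big(R(\pi^v)_y-v_y^\star\big)^2 .$$

**Step 1: rare sets have little influence.** Since $v/\beta$ and $v^\star/\beta$ are bounded,
$$\max_z\mathbb E\big(\pi^v(z)/\pi^\star(z)-1\big)^2\le C\mathsf s.\tag{11}$$
Apply Lemma 1(a) to $R(\pi^v)_y-R(\pi^\star)_y$. At a set $A$ with $u=\pi^\star(A)>0$, the integrand is at most $\phi(u)\,|\pi^v(A)/u-1|$.

If $u\le u_0$, its second moment is at most $C\phi(u_0)^2\mathsf s$ by (11). By continuity of $\rho$, we can fix $u_0>0$ so that this is at most $\mathsf s/8$. If $u>u_0$, its second moment is at most $C\mathsf d$ by Pinsker's inequality. Therefore
$$\mathsf a\le C\mathsf d+\mathsf s/8.\tag{12}$$

Consider an update as in Lemma 2, with $\eta\le1/(\beta+2)$, and let $\mathsf e=\max_y\mathbb E\varepsilon_y^2$. Convexity of the square and (12) give
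$$\mathsf s^+\le(1-\tfrac34\beta\eta)\,\mathsf s+C\eta(\mathsf d+\mathsf e).\tag{13}$$
For $\pi\in\mathcal K$ and $|x|\le1+1/\mu$, we have $\Gamma_\pi(x)\le C\,\mathbb E_{\pi^\star}x^2$. Also $\mathbb Eb_y^2\le3(\mathsf e+\mathsf a+\mathsf s)$. Lemma 2 therefore gives
$$\mathsf d^+\le(1-\mu\eta)\,\mathsf d+C\eta\,\mathsf e+C\eta^2(\mathsf d+\mathsf s).$$
Let $Q=\mathsf d+\kappa\mathsf s$, where $\kappa=\mu/(2C)$ with $C$ from (13). For a sufficiently small $\eta=\eta(\rho,\beta,\mu)$, which we now fix for Algorithm 2,
$$Q^+\le(1-\mu\eta/4)\,Q+C\mathsf e.\tag{14}$$

**Step 2: the warm start.** Along Algorithm 1, Theorem 3, (10) and Lemma 1(b) give $\mathsf d_t+\mathsf e_t\le Cr(t)$. This holds for all $t$ after enlarging $C$. By (13), applied with step $\eta_t$,
$$\mathsf s_{t+1}\le\Big(1-\frac3{2n_t}\Big)\mathsf s_t+\frac{Cr(t)}{n_t}.$$
Since $tr(t)$ is nondecreasing, induction gives $\mathsf s_{t+1}\le C'tr(t)/n_t$ for a sufficiently large $C'$. So the second stage starts with $Q_1\le Cr(n)$. From now on, subscripts refer to the iterates $\tilde v_j$.

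**Step 3: the control variate has lower-order error.** We claim that $\mathsf s_1+\mathsf s_j=o(1)$ implies $\mathsf e_j=o(r(n))$.

Let $\tilde\pi_j=\pi^{\tilde v_j}$ and $h=\tilde\pi_j/\bar\pi$. Let $\hat{\mathbb E}$ denote the average over batch $j$, and put $\hat h=\hat{\mathbb E}h$. For a nonempty set $A$ with $u=\pi^\star(A)$,
$$\Delta:=(\bar\pi+c_j-\tilde\pi_j)(A)=(\hat{\mathbb E}-\mathbb E_{\bar\pi})\big((h-1)\mathbf 1_A\big)+(1-\hat h)\,\frac{\hat{\mathbb E}(h\mathbf 1_A)}{\hat h}.$$
By (11), $\max_z\mathbb E(h(z)-1)^2=o(1)$. So the first term has mean absolute value $o(u)$ and second moment $o(u/m)$.

The ratio in the second term is at most $\min\{1,C\hat{\mathbb E}\mathbf 1_A\}$. For $i=1,2$, the $i$th absolute moment of that term is therefore at most $C\,\mathbb E(\mathbf 1_A(Z_1)|1-\hat h|^i)$. Given the past, $Z_1\in A$ with probability at most $Cu$. Given also $Z_1$, the second moment of $1-\hat h$ is at most $\mathbb E_{\bar\pi}(h-1)^2/m+C/m^2$. Hence
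$$\mathbb E|\Delta|=o(u),\qquad\mathbb E\Delta^2=o(u/m),\qquad\mathbb E\Delta^4=O(m^{-2}).\tag{15}$$
The last bound holds because each term is dominated by a centered average of bounded, conditionally i.i.d. variables.

Let $I$ be the integrand of Lemma 1(a) for the pair $[(\bar\pi+c_j)(A)]$ and $\tilde\pi_j(A)$.

- If $u\ge1/m$, then $I\le C\phi(u)|\Delta|/u$. So $\mathbb EI^2=o(1)\,\phi(u)^2/(um)=o(r(m))$.
- If $u<1/m$, use $\phi(x)\le\phi(1/m)(1+mx)$ to get
$$I^2\le C\phi(1/m)^2(1+m^2\Delta^2)\min\{1,|\Delta|/u\}\le C\phi(1/m)^2\big(|\Delta|/u+m^2\Delta^2\big).$$
By (15), again $\mathbb EI^2=o(r(m))$.

Since $r(m)\le(n/m)\,r(n)$, the claim follows by Jensen's inequality.

Because $r(n)\to0$, we can apply the claim and (14) inductively for $j\le K$. With (12), this gives $\mathsf s_K=o(1)$ and
$$\mathsf a_K\le C(1-\mu\eta/4)^{K-1}r(n)+o(r(n)).\tag{16}$$

**Step 4: the output.** Let $d_y^2=d^2(F_y^{\hat\nu+c_K},F_y^{\tilde\pi_K})$. At a set $A$, the two measures differ by $\Delta'=(\hat\nu-\bar\pi)(A)+\Delta$, with $\Delta$ from batch $K$. Given the first two stages, the first summand is centered and has variance at most $\bar\pi(A)/n$. By (11) and (15),
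$$\mathbb E\frac{\Delta'^2}{\tilde\pi_K(A)}\le\frac1n\,\mathbb E\frac{\bar\pi(A)}{\tilde\pi_K(A)}+o(1/n)=\frac{1+o(1)}n,\qquad\mathbb E\Delta'^4=O(n^{-2}).$$
We have $(\sqrt{[a]}-\sqrt b)^2\le\min\{(a-b)^2/b,\,|a-b|\}$. It follows that $\mathbb Ed_y^2\le2/n$ for large $n$, and $\mathbb Ed_y^8=O(n^{-2})$.

Let $E_y$ be the event that $|\hat v_y-R(\tilde\pi_K)_y|$ and $|R(\tilde\pi_K)_y-v^\star_y|$ are both at most $\frac12\min(\beta,\delta_\rho)$. By Lemma 1(b) and Markov's inequality, $\mathbb P(E_y^c)\le C\mathsf a_K+O(n^{-2})$.

Put $x_y=(\hat v_y-v^\star_y)/\beta$. On $E_y$, Lemma 1(c) at $\pi^\star$ gives
$$e^{x_y}-1-x_y\le x_y^2\le\frac2{\beta^2}\Big(\omega_yr(n)(1+nd_y^2)+\big(R(\tilde\pi_K)_y-v^\star_y\big)^2\Big).$$
Off $E_y$, the left side is at most $e^{1/\beta}$. Averaging over $y\sim\pi^\star$,
$$\mathbb E\,\mathrm{KL}(\pi^\star\|\pi^{\hat v})\le264\,r(n)/\beta^2+C\mathsf a_K+O(n^{-2}).$$
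By (16), we can fix $K$ so that the last two terms total at most $r(n)/\beta^2$ for large $n$. Finally, $r(n)\le4r(T)$ for large $T$. ∎

## Appendix D: The Lower Bound

We prove Theorem 5. Let $h(p,q)$ be the risk of the law with masses $p$, $1-p-q$ and $q$ at $0$, $\frac12$ and $1$. Call $0\le p_0<p_1\le1/4$ an *admissible pair* if $\sqrt{p_1}-\sqrt{p_0}\le1/(4\sqrt T)$. Define its gap by
$$\Delta=\inf_{q\in[p_0,p_1]}\big(h(p_0,q)-h(p_1,q)\big)\ge0 .$$
Steps 1–4 show that $\mathfrak M_T\ge\frac1{32}\tanh^2(\Delta/(2\beta))$ for every admissible pair. Step 5 shows that the supremum $\Delta^\star$ of the gaps is at least $\sqrt{r(T)}/46$. Asymptotic notation refers to $N=|\mathcal Y|\to\infty$, with everything else fixed.

**Step 1: a random game.** Let $\pi_{\rm ref}$ be uniform, and give each response an independent uniform type $\theta_y\in\{0,1\}$. Given the types, draw independent bits $X_{yz}\sim\mathrm{Ber}(2p_{\theta_y})$ for ordered pairs $y\ne z$. For each unordered pair, a fair coin selects one member as its owner. If $y$ owns $\{y,z\}$, set $P_{yz}=(1-X_{yz})/2$ and $P_{zy}=1-P_{yz}$. Set $P_{yy}=1/2$.

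Let $\Xi_{yz}=\mathbf 1\{P_{yz}=0\}-p_{\theta_y}$ and $\bar p(\pi)=\sum_z\pi_zp_{\theta_z}$. Under a policy $\pi$, row $y$ puts masses
$$a_y(\pi)=p_{\theta_y}+(\Xi\pi)_y,\qquad q_y(\pi)=\bar p(\pi)+(\Xi^\top\pi)_y$$
on $0$ and $1$, respectively.

In the expansion of $\mathbb E\operatorname{tr}((\Xi\Xi^\top)^2)$, terms with four distinct indices vanish. So this expectation is at most $6N^3$. By the inequalities of Markov and Hoeffding, the following *good event* has probability $1-o(1)$:

- $\|\Xi\|_{\rm op}\le N^{7/8}$;
- every row $y$ has at least $Np_{\theta_y}/2$ zeros and at most $N/2$ ones;
- the number of responses of each type is within $N^{3/4}$ of $N/2$.

**Step 2: good games have margin $\mu$.** Let $L=e^{1/\beta}$. Every $\pi\in\mathcal K$ satisfies $1/(LN)\le\pi_y\le L/N$. Hence $a_y(\pi)\ge p_{\theta_y}/(2L)$ and $1-q_y(\pi)\ge1/(2L)$. Lemma 1(a) gives
$$|h(a,q)-h(a',q')|\le\phi(1)\Big(\frac{|a-a'|}{a'}+\frac{|q-q'|}{1-q'}\Big).\tag{17}$$
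For rows with $p_{\theta_y}=0$ we have $a_y\equiv0$, and the first term is absent.

Let $\pi^\star$ be an equilibrium, let $\pi\in\mathcal K$, and put $\xi=\pi-\pi^\star$. Then $|\bar p(\pi)-\bar p(\pi^\star)|\le\frac12(p_1-p_0)\|\xi\|_1$. Distinguishing whether $|(\Xi^\top\pi^\star)_y|\le1/4$, we also get
$$\frac1{1-q_y(\pi^\star)}\le2+8L\,|(\Xi^\top\pi^\star)_y|.$$
Apply (17) row by row, and then Cauchy–Schwarz with $\|\pi^\star\|_2=O(N^{-1/2})$ and $\|\xi\|_1\le\sqrt N\|\xi\|_2$. This yields
$$\langle R(\pi)-R(\pi^\star),\xi\rangle\le\phi(1)(p_1-p_0)\|\xi\|_1^2+O(\|\Xi\|_{\rm op})\,\|\xi\|_2^2 .$$
Now $J(\pi,\pi^\star)\ge\max\{\|\xi\|_1^2,\,N\|\xi\|_2^2/L\}$. Moreover, $\phi(1)(p_1-p_0)\le\phi(1)/(4\sqrt T)\le(\beta-\mu)/4$. So every good game has margin $\mu$ once $N$ is large.

**Step 3: the equilibrium encodes the types.** Put $q^\star=\bar p(\pi^\star)\in[p_0,p_1]$. On the good event, (17) gives
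$$\frac1N\sum_y\big|R(\pi^\star)_y-h(p_{\theta_y},q^\star)\big|=O(\|\Xi\|_{\rm op}/N)=o(1).$$
The logits are bounded and the types are nearly balanced. Therefore
$$\sum_y\Big|\pi^\star_y-\frac{1+(-1)^{\theta_y}\kappa}{N}\Big|=o(1),\qquad \kappa=\tanh\frac{h(p_0,q^\star)-h(p_1,q^\star)}{2\beta}\ge\kappa_0:=\tanh\frac{\Delta}{2\beta}.$$
Given the learner's output $\hat\pi$, guess $\theta_y=0$ exactly when $\hat\pi_y\ge1/N$. Then $\|\hat\pi-\pi^\star\|_1$ is at least $\kappa_0$ times the fraction of wrong guesses, minus $o(1)$.

**Step 4: the types cannot be recovered.** Work under the unconditioned random game and fix $y$. Stop the learner, with an arbitrary guess, if it attempts to query $y$. Condition on all randomness other than $\theta_y$ and $(X_{yz})_z$.

Each query of the stopped learner reveals at most one new bit $X_{yz}$. Its guess is thus a test based on at most $T$ i.i.d. $\mathrm{Ber}(2p_{\theta_y})$ bits. Since $2p_1\le1/2$, the squared Hellinger distance (without the factor $\frac12$) between the two Bernoulli laws is at most $4(\sqrt{p_1}-\sqrt{p_0})^2\le1/(4T)$. The $T$-fold products are therefore within total variation $1/2$, and the test errs with probability at least $1/4$.

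The original learner queries at most $T$ responses. So its expected fraction of wrong guesses is at least $1/4-T/N$. Conditioning on the good event changes this by $o(1)$. The inequalities of Pinsker and Jensen give $\mathfrak M_T\ge\frac12(\kappa_0/4)^2-o(1)$. Let $N\to\infty$.

**Step 5: choosing the pair.**

*Entropic risk.* With $M=e^{\tau/2}$,
$$h(p,q)=\tfrac12-\tfrac1\tau\log\big(1+p(M-1)-q(1-1/M)\big).$$
Take $p_1=1/(4M)$ and $\sqrt{p_0}=\sqrt{p_1}-1/(4\sqrt T)$. This is nonnegative because $T\ge\phi(1)\ge M$. Then $p_1-p_0\ge1/(8\sqrt{MT})$, and the argument of the logarithm is at most $5/4$. Hence
$$\Delta\ge\frac{4(p_1-p_0)(M-1)}{5\tau}\ge\frac{\sigma_\tau}{10\sqrt T}.$$

*Coherent risk.* Here $h(p,q)=1-\frac12\sup_g\big(g(p)+g(1-q)\big)$, which is nondecreasing in $q$. So $\Delta\ge h(p_0,p_0)-h(p_1,p_1)$. Also $h(0,0)-h(u,u)\ge(\phi(u)-u)/2$, because $g(1-u)\ge1-u$.

For $1/T\le u\le1/4$, divide $[0,\sqrt u]$ into $\lceil4\sqrt{uT}\rceil\le5\sqrt{uT}$ equal intervals. The squared endpoints of each interval form an admissible pair. Telescoping gives
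$$\Delta^\star\ge\frac{\phi(u)-u}{10\sqrt{uT}}.\tag{18}$$

Next take $p_1=1/4$ and $\sqrt{p_0}=1/2-1/(4\sqrt T)$, so that $p_1-p_0\ge1/(8\sqrt T)$. By concavity, every $g\in\mathcal G$ has slope at least $\frac43(1-\phi(1/4))$ on $[0,1/4]$. Hence $12\sqrt T\,\Delta^\star\ge1-\phi(1/4)$. At $u=1/4$, (18) reads $5\sqrt T\,\Delta^\star\ge\phi(1/4)-1/4$. Adding the two gives $1/\sqrt T\le23\Delta^\star$.

For $1/T\le u\le1/4$, (18) now yields $\phi(u)/\sqrt{uT}\le10\Delta^\star+1/(2\sqrt T)\le22\Delta^\star$. For $u\ge1/4$, we have $\phi(u)/\sqrt{uT}\le2/\sqrt T\le46\Delta^\star$. Thus $\sqrt{r(T)}\le46\Delta^\star$. ∎
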